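# Can Swapping Keep Every Margin? Exact Dalenius–Reiss Swaps of Random Binary Data in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Data swapping was invented to release microdata whose $t$-way margins all equal those of the confidential file. The swaps used in practice, and those recently shown to be differentially private (DP) subject to their invariants, give up this goal. We show that for binary data and any fixed $t\ge2$ it can be met in polynomial time on typical inputs. Our main algorithm sees only the $t$-way margins of a uniformly random $n\times d$ dataset. If $n\ge Cd^{t-1}\log^5d$, it returns with high probability $n$ records having exactly those margins. Its budget subject to these invariants is zero. The sample size is within logarithmic factors of the smallest at which any such swap can protect an attribute from an attacker who knows the others. A second algorithm handles dependent data when $n\ge Cd^t\log d$. Given a synthesizer that overwrites a constant fraction of its entries at random, and whose expected margins are accurate to a small multiple of $nd^{-t/2}$, it makes any chosen margins of order at most $t$ exact at no further privacy loss. In contrast, keeping the two-way margins while rearranging only one variable is as hard as the short integer solution problem.

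**Keywords:** Data Swapping, Differential Privacy, Invariants, Contingency Tables, Synthetic Data.

## 1 Returning to the Original Data Swap

### 1.1 The margins that swapping was meant to keep

Dalenius and Reiss [1982] proposed rearranging the values within the columns of a confidential file so that every contingency table on at most $t$ variables is unchanged. They argued that large random files admit many such rearrangements. Finding one is another matter. Worst-case versions of the problem are NP-hard [Reiss et al., 1982, Irving and Jerrum, 1994], and Reiss [1984] settled for approximate preservation. Agencies adopted a simpler operation, which exchanges one group of variables between records. Fienberg and McIntyre [2004] recount this history.

Bailie et al. [2023] proved that a version of the simpler operation is DP subject to its invariants. They also point to two of its defects. It erodes the association between the swapped and the held variables, and its invariants are dictated by the method instead of being chosen by the custodian. The original proposal addresses these defects, but it has lacked an algorithm.

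### 1.2 Aims of this paper

We ask for a polynomial-time mechanism that outputs microdata, keeps the prescribed margins exactly, and is DP subject to those margins on every input. We also ask that it succeed on typical data at nearly every sample size for which publishing the margins is defensible.

Earlier work supplies parts of this. Conditioning a DP mechanism on its invariants [Gong and Meng, 2020] and walking along a Markov basis [Diaconis and Sturmfels, 1998] are exact, but come with no polynomial bound when the number of variables grows. Takemura and Hara [2006] characterize when two records can be swapped under fixed margins. Barak et al. [2007] produce consistent noisy tables in time exponential in the number of variables. Boedihardjo et al. [2021] produce DP synthetic data in polynomial time with approximate margins. Some restriction on the data is to be expected: if one-way functions exist, no efficient DP synthesizer is accurate on all two-way margins of every dataset [Ullman and Vadhan, 2011].

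The closest mathematical work concerns orthogonal arrays. The local limit theorems of de Launey and Levin [2010] and Kuperberg et al. [2017] give arrays with exactly prescribed margins. They need $n$ to be a large power of the number of constraints, and they give no algorithm. Alon et al. [2003] and O'Donnell and Zhao [2018] correct the low-order moments of a distribution exactly, but with fractional weights on the records. We know of no earlier polynomial-time algorithm for exact swaps at the sample sizes obtained here.

Several of our ingredients are borrowed. Generating a file one variable at a time from its margins goes back to Reiss [1984]. Reserving structures to remove a shrinking error follows iterative absorption in design theory [Glock et al., 2023]. Lemma A.4 is an adaptive relative of the row-product estimates of Rudelson [2012]. Appendix B uses vertex rounding [Beck and Fiala, 1981] and the small-ball method [Koltchinskii and Mendelson, 2015].

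## 2 The Main Results in Brief

**Main Result, Simplified** *Fix $t\ge2$. From the $t$-way margins of a uniformly random binary $n\times d$ dataset alone, one can with high probability construct in polynomial time a dataset with exactly the same margins, provided that $n\ge Cd^{t-1}\log^5d$.*

Table 2.1 places this result and its companion next to the sample sizes at which the margins are themselves disclosive.

| Data | Exact swap in polynomial time | What the margins of uniform data disclose |
|---|---|---|
| Uniformly random (Theorem 4.3) | $n\ge Cd^{t-1}\log^5d$ | A whole column, given the others, if $n=o(d^{t-1})$ |
| Well fitted by a smooth synthesizer (Theorem 5.2) | $n\ge Cd^t\log d$ | Membership of a record, if $n=o(d^t)$ |

Table 2.1: Sample sizes for binary data and fixed $t$.

A rough count shows the difficulty. A fresh random file misses each of about $d^t$ margins by about $\sqrt n$. Repairing the margins one at a time uses about $d^t\sqrt n$ records, which forces $n\gtrsim d^{2t}$. We reach $d^t$ by repairing many margins at once, on a sequence of ever smaller boxes.

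To reach $d^{t-1}$, where there are far fewer records than constraints, each repair record must be reused in many columns. Its earlier entries then depend on earlier repairs. The main work is to show that this feedback neither disturbs finished margins nor ruins the conditioning of later repairs.

**Organization** Section 3 fixes notation and explains what cannot be done. Sections 4 and 5 present the two algorithms, and Section 6 discusses their limits. The two theorems are proved in the Appendices.

## 3 Margins as Invariants

### 3.1 Set up

Fix $t\ge2$ and let $d\ge t$. A dataset is a matrix $X\in\{\pm1\}^{n\times d}$ with rows $X_i$. For $S\subset[d]$, put
$$\chi_S(x)=\prod_{j\in S}x_j,\qquad c_S(X)=\sum_{i=1}^n\chi_S(X_i).$$
By Fourier inversion, the contingency table on $S$ carries the same information as $(c_U)_{U\subset S}$. A choice of tables is therefore a family $\mathcal S$ of sets that is closed under taking subsets. Write $\boldsymbol c_{\mathcal S}=(c_S)_{S\in\mathcal S}$, and $\boldsymbol c_t$ when $\mathcal S$ consists of all sets of size at most $t$.

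A *$t$-order swap* of $X$ is a dataset $Z$ with $\boldsymbol c_t(Z)=\boldsymbol c_t(X)$. Each column of $Z$ is then a rearrangement of the same column of $X$.

Following Bailie et al. [2023], a mechanism with output laws $P_X$ is *DP subject to $\boldsymbol c_{\mathcal S}$* with budget $\epsilon$ if
$$d_{\mathcal T}(P_X,P_{X'})\le\epsilon\, d_{\mathcal X}(X,X')\quad\text{whenever }\boldsymbol c_{\mathcal S}(X)=\boldsymbol c_{\mathcal S}(X').$$
Here $d_{\mathcal X}$ is any divergence on datasets, and $d_{\mathcal T}$ is any divergence that does not increase under post-processing. The invariants are constant in this comparison. Hence post-processing may use them freely, and a mechanism that reads nothing else has budget zero.

Our mechanisms may output a failure symbol $\perp$, which the guarantee covers too. Assumptions about $X$ are used only to show that they rarely fail.

Throughout, $C$ and $\kappa$ are positive constants that depend only on $t$ (and on $\alpha$ in Section 5 and Appendix B). They may change from line to line. Algorithms may toss coins of rational bias.

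### 3.2 When can a swap protect anyone?

Every $t$-order swap reveals $\boldsymbol c_t(X)$. The following facts about that release are essentially known; see Kasiviswanathan et al. [2010] and Abbe et al. [2015] for (a), and Dwork et al. [2015] for (c). We include short proofs because they supply our benchmarks.

**Proposition 3.1.** *Let $X$ be uniformly random.*

*(a) If $n\le\binom{\lceil(d-1)/4\rceil}{t-1}$, then with probability at least $1-ne^{-(d-1)/8}$ the last column can be recovered from $\boldsymbol c_t(X)$ and the other columns by solving linear equations.*

*(b) From the same information, no attacker guesses a given entry of the last column with probability above $\frac12+\sqrt{d^{t-1}\ln(n+1)/(2n)}$.*

*(c) Using $\boldsymbol c_t(X)$, one can distinguish $X_1$ from a fresh uniform record with both error probabilities at most $4n/\binom dt$.*

*(d) No such test has advantage above $\sqrt{d^t\ln(n+1)/(2n)}$. This also holds for i.i.d. records from any distribution.*

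*Proof.* (a) Let $\phi(x)$ list $\chi_S(x)$ over $S\subset[d-1]$ with $|S|=t-1$. The attacker knows $\sum_iX_{id}\phi(X_i)$, so it suffices that the $\phi(X_i)$ are linearly independent. Let $U\subset\{\pm1\}^{d-1}$ be the set of $x$ with $\phi(x)$ in the span of $\phi(X_1),\dots,\phi(X_{i-1})$. If $U$ shattered $k=\lceil(d-1)/4\rceil$ coordinates, this span would have dimension at least $\binom k{t-1}\ge n$, which is impossible. The Sauer–Shelah lemma and Hoeffding's inequality give $|U|\le2^{d-1}e^{-(d-1)/8}$. Sum over $i$.

(b) Given the other columns, $\boldsymbol c_t(X)$ has entropy at most $d^{t-1}\ln(n+1)$. By independence and symmetry, its mutual information with one entry is at most $1/n$ of this. Apply Pinsker's inequality. Part (d) is the same argument for whole records.

(c) Let $m=\binom dt$. The statistic $\sum_{|S|=t}\chi_S(x)c_S(X)$ has mean $m$ for $x=X_1$ and mean $0$ for fresh $x$. Its variance is at most $nm$ in both cases. Apply Chebyshev's inequality. □

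### 3.3 Why not swap a single variable?

One might hope to keep the holding variables fixed, as agencies do, and merely choose the exchanges more carefully. Proposition 3.1(b) implies that such two-order swaps typically exist once $n\gg d\log d$. Finding them is a cryptographic problem.

**Proposition 3.2.** *Let $kh\le d-1$. Suppose that, given a uniform $X$, an algorithm finds with probability $\gamma$ a two-order swap $Z\ne X$ that agrees with $X$ outside the last column. Then one call to it finds, with probability $\gamma$, a nonzero $v\in\{0,\pm1\}^n$ with $Av\equiv0\pmod{2^h}$ for a uniform $A\in\mathbb Z_{2^h}^{k\times n}$.*

*Proof.* Write the bits of the $i$-th column of $A$, as signs, in the first $kh$ entries of $X_i$. Fill the rest of $X$ at random. Let $v_i=(X_{id}-Z_{id})/2$. Equality of margins gives $\sum_iv_i=0$ and $\sum_iv_iX_{ij}=0$ for $j<d$. So $v$ is orthogonal to every row of bits, and $Av=0$. □

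This is the short integer solution problem. For polynomial $n$ and a suitable polynomial modulus, it is widely believed to be hard [Ajtai, 1996, Micciancio and Regev, 2007]. Our algorithms therefore rearrange all the columns.

## 4 Swapping Near the Disclosure Threshold

### 4.1 Clusters of records

A *cluster* $g$ has a *seed* $w_g\in\{\pm1\}^d$ and $r_g\ge0$ *flip sets* $F_1,\dots,F_{r_g}\subset[d]$. It consists of $2^{r_g}$ records, one for each subcollection of the flip sets. The record is obtained by negating the seed on each set of the subcollection in turn.

**Lemma 4.1.** *The cluster contributes $2^{r_g}m_g(S)\chi_S(w_g)$ to $c_S$, where $m_g(S)=1$ if every $|S\cap F_i|$ is even and $m_g(S)=0$ otherwise.*

*Proof.* The contribution is $\chi_S(w_g)\prod_i\big(1+(-1)^{|S\cap F_i|}\big)$. □

**Lemma 4.2.** *If $c_U(Z)=c_U(X)$ for all $U\subsetneq S$, then $c_S(Z)\equiv c_S(X)\pmod{2^{|S|}}$.*

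*Proof.* The sum $\sum_{U\subset S}c_U(X)=\sum_i\prod_{j\in S}(1+X_{ij})$ is divisible by $2^{|S|}$, and likewise for $Z$. □

### 4.2 The design

The algorithm builds column $b$ using only the margins of the first $b$ columns. We may therefore assume $d=2^\ell$: otherwise, pad to the next power of two and stop early.

A *dyadic interval* of length $a$ is a set $\{(i-1)a+1,\dots,ia\}$, where $a$ is a power of two. The letter $J$ denotes a dyadic interval of length at least two, with left and right halves $J^-$ and $J^+$. Put
$$L=\left\lfloor\frac{n}{t\,2^{t+2}\ell^2d^{t-1}}\right\rfloor,\qquad N_J=L\,|J|\,d^{t-2}.$$

The flip sets are drawn in advance, independently for each cluster. Each cluster is *steered* in certain columns, meaning that its seed entry there is used for repair.

**Twins.** For each $J$, take $N_J$ clusters with one flip set $F$, a uniformly random subset of $J$. A twin is steered in the columns of $F$.

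**Box clusters.** For each $J$ and $1\le r\le t-1$, let
$$\mathcal C_{J,r}=\{S:|S|=r,\ \max S\in J^-\}.$$
For each scale $a\in\{d,d/2,\dots,1\}$, partition $\mathcal C_{J,r}$ into *boxes* according to the multiset of length-$a$ dyadic intervals containing the elements of $S$. List these intervals from right to left. Intersect the first with $J^-$ and the others with $[\max J^-]$, and call the results $I_1,\dots,I_r$.

A box has at most $\min(a,|J|)a^{t-2}$ members. Give it
$$N_{J,a}=L\min(a,|J|)\,a^{t-2}$$
clusters. Each of them colours $[d]$ uniformly at random with $r$ colours and lets $A_i$ be the elements of $I_i$ of colour $i$. Its flip sets are $A_1\cup J^+,\dots,A_r\cup J^+$. It is steered in the columns of $J^+$.

**Plain records.** All remaining records are clusters without flip sets. They are steered in every column.

A *stage* consists of the twins of one $J$, or of all box clusters with given $(J,r,a)$. There are at most $(|J|/\min(a,|J|))(d/a)^{r-1}$ boxes for given $(J,r,a)$, so every stage has at most $N_J$ clusters. Each $J$ has at most $2t\ell$ stages, and $\sum_JN_J=\ell Ld^{t-1}$. Hence at least $n/2$ records are plain.

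### 4.3 The Cascade Algorithm

Suppose the first $b-1$ entries of every seed are chosen. A *cell* is a set $S\subset[b-1]$ with $|S|\le t-1$. Define
$$\Psi_{gS}=2^{r_g}m_g(S\cup\{b\})\chi_S(w_g),$$
and say that $g$ *affects* $S$ if $\Psi_{gS}\ne0$. By Lemma 4.1, we need signs $y_g=w_g(b)$ with $\sum_gy_g\Psi_{gS}=c_{S\cup\{b\}}(X)$ for every cell $S$. As the signs are assigned we track the *residual*
$$\rho_S=c_{S\cup\{b\}}(X)-\sum_{g\text{ assigned}}y_g\Psi_{gS}.$$

Let $\operatorname{Round}(\beta)$ be a random sign with mean $\beta$. If $|\beta|>1$, or if an inverse below does not exist, the algorithm aborts and outputs $\perp$. There are two operations on a set $\mathcal G$ of unassigned clusters.

* **Shrink**$(\mathcal G,\mathcal C)$, for a set $\mathcal C$ of cells. Let $V$ be the $\mathcal G\times\mathcal C$ submatrix of $\Psi$ and let $\beta=V(V^\top V)^{-1}\rho_{\mathcal C}$, with $\beta=0$ if $\mathcal C$ is empty. Set $y_g=\operatorname{Round}(\beta_g)$ independently.
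* **Finish**$(\mathcal G,S)$, for one cell $S$ and clusters with $|S|$ flip sets. Give fair signs to the clusters that do not affect $S$. Number the others $1,\dots,q$ and let $\tau=\rho_S/2^{|S|}$. For $k=1,\dots,q$, set
$$u_k=\operatorname{Round}\Big(\frac{\tau-u_1-\dots-u_{k-1}}{q-k+1}\Big),\qquad y_k=u_k\operatorname{sign}\Psi_{kS}.$$

**Algorithm 4.1: The Cascade Algorithm**

Input: the margins $\boldsymbol c_t(X)$. Draw the design. Then, for $b=1,\dots,d$:

1. Give independent fair signs to the clusters not steered in column $b$.
2. Finish the cell $\emptyset$ with the plain records.
3. For each $J\ni b$, from longest to shortest:
   * Shrink the cells meeting $J$ with the steered twins of $J$.
   * If $b\in J^+$, loop over $r=1,\dots,t-1$ and, within each $r$, over $a=d,d/2,\dots,1$. Treat each box of $(J,r,a)$ with its own clusters, by Shrink if $a>1$ and by Finish if $a=1$.
4. Set $w_g(b)=y_g$ for every $g$.

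Output: the records of all the clusters.

**Theorem 4.3.** *Fix $t\ge2$. Algorithm 4.1 runs in time polynomial in $n$ and $d$, and is DP subject to $\boldsymbol c_t$ with budget zero. On every input it returns either $\perp$ or an exact $t$-order swap. If $X$ is uniform on $\{\pm1\}^{n\times d}$ and $n\ge Cd^{t-1}\log^5d$, then it returns $\perp$ with probability at most*
$$\exp\Big(-\frac{\kappa n}{d^{t-1}\log^4d}\Big).$$

In this range, by Proposition 3.1(b), an attacker who holds the output and all but one column of $X$ guesses a given missing entry with probability at most $\frac12+O(\log^{-2}d)$. By Proposition 3.1(a), no $t$-order swap offers any such protection when $n=o(d^{t-1})$.

The proof is in Appendix A. In outline, Shrink replaces the incoming residual by its own rounding error, which has size about $\sqrt N$ when $N$ clusters take part. The residual therefore contracts with the boxes until Finish can remove it. Moreover, each new column is a linear function of fresh centred randomness, which includes the unseen column of $X$. A matrix martingale argument then keeps all the least-squares problems well conditioned.

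## 5 Swapping Dependent Data

For dependent data we let a synthesizer supply the joint distribution, and repair its sample.

**Definition 5.1.** Let $0<\alpha\le1$. An *$\alpha$-smooth synthesizer* $P$ draws a record from an arbitrary polynomial-time sampler. It then selects each coordinate independently with probability $\alpha$ and overwrites it with a fair sign. The selected set $R$ is known to whoever runs it. Write $\mu_S=E_P\chi_S$.

Assume again that $d=2^\ell$, by adding dummy columns. Given a tolerance $M\ge0$, put $M'=M+\sqrt{n\ell}$. The constants $C_0\ll C_1\ll\dots\ll C_t$ are fixed in Appendix B.

For each *degree* $s\le t$ and scale $a$, partition the $s$-subsets of $[d]$ into boxes by their multiset $I_1,\dots,I_s$ of length-$a$ dyadic intervals. Give each box $C_0(a^s+\ell)$ clusters if $a<d$. Give the single box at scale $d$ a total of $\lceil C_sM'd^{s/2}\rceil$ clusters.

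Each cluster draws $(w,R)$ from $P$ and colours $[d]$ uniformly at random with $s$ colours. Let $A_i$ be the elements of $I_i\cap R$ of colour $i$. The flip sets are $A_i\cup A_s$ for $i<s$. The seed is $w$ with its entries in $A_s$ multiplied by a *switch* $y_g\in\{\pm1\}$. By Lemma 4.1, the cluster contributes
$$2^{s-1}\big(h_g(S)+y_g\psi_g(S)\big)$$
to $c_S$, where
$$h_g(S)=\chi_S(w)1\{\text{all }|S\cap A_i|\text{ even}\},\qquad \psi_g(S)=\chi_S(w)1\{\text{all }|S\cap A_i|\text{ odd}\}.$$

Fill the file up to $n$ records with plain draws from $P$. The residual $\rho_S$ is now $c_S(X)$ minus all contributions, with unassigned switches counted as zero.

**Algorithm 5.1: The Repair Algorithm**

Input: $\boldsymbol c_{\mathcal S}(X)$, $P$ and $M$. Draw the clusters and the plain records. For $s=1,\dots,t$, for $a=d,d/2,\dots,1$, and for each box:

1. Let $\mathcal C$ be the members of the box that lie in $\mathcal S$.
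2. Find a vertex of the polytope of fractional switches $y_g\in[-1,1]$ of this box satisfying $2^{s-1}\sum_gy_g\psi_g=\rho$ on $\mathcal C$. Output $\perp$ if there is none.
3. Round the fractional switches one at a time, each time choosing the sign that gives the smaller $\|\rho_{\mathcal C}\|_2$.

Output: all the records.

**Theorem 5.2.** *Fix $t$ and $\alpha$. Let $\mathcal S$ be a family of sets of size at most $t$, closed under taking subsets. Let $P$ be an $\alpha$-smooth synthesizer, and suppose that*
$$n_*:=Cd^{t/2}\big(M+\sqrt{n\log d}\big)\le n.$$
*Algorithm 5.1 runs in polynomial time, and all but at most $n_*$ of its records are unmodified independent draws from $P$. With probability at least $1-1/d$ over its draws, the following holds simultaneously for every dataset $X$ with $\max_{S\in\mathcal S}|c_S(X)-n\mu_S|\le M$: the output $Z$ satisfies $\boldsymbol c_{\mathcal S}(Z)=\boldsymbol c_{\mathcal S}(X)$.*

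The proof is in Appendix B.

**Corollary 5.3.** *Let the records be i.i.d. from a distribution $Q$, and let $n\ge Cd^t\log d$. Suppose a mechanism that is DP subject to $\boldsymbol c_{\mathcal S}$ outputs an $\alpha$-smooth synthesizer, and that with probability at least $1-\gamma$ this synthesizer has $|\mu_S-E_Q\chi_S|\le\kappa d^{-t/2}$ for all $S\in\mathcal S$. Following the mechanism by Algorithm 5.1 leaves its budget unchanged, and gives exact invariants with probability at least $1-\gamma-2/d$.*

*Proof.* Take $M=\kappa nd^{-t/2}+C\sqrt{n\log d}$, and apply Hoeffding's inequality and Theorem 5.2. The repair is post-processing of the synthesizer and the invariants. □

**Example 5.4.** Suppose the attributes are independent, with unknown means in $[-1+\alpha,1-\alpha]$. Estimate the means from the one-way margins and clip them to this interval. The fitted product distribution is $\alpha$-smooth, and with high probability it has error $O(\sqrt{\log d/n})$ on each $\chi_S$ with $|S|\le t$. So $n\ge Cd^t\log d$ suffices for an exact $t$-order swap with budget zero.

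## 6 Discussion

**On the choice of invariants** In Corollary 5.3 the custodian chooses $\mathcal S$, and everything else reaches the output only through a DP mechanism. For binary data and under the stated conditions, this provides the control over invariants that Bailie et al. [2023] find missing from conventional swapping. Their warning about nominal budgets still applies. A budget of zero says only that the file adds nothing to the margins. When $d^{t-1}\log^5d\ll n\ll d^t$, Algorithm 4.1 protects attributes in the sense of Proposition 3.1(b), while the margins disclose membership.

**On what remains open** Theorem 4.3 is proved only for uniform data. Theorem 5.2 assumes a smooth and accurate synthesizer, and does not construct one in general. We do not know whether the exponent $t-1$ is attainable for dependent data, or how many logarithms are necessary. The constants grow quickly with $t$, and we make no claim about census-scale practice. Finally, the output is not designed to be close to $X$ record by record, or to be uniform among its swaps.

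## References

E. Abbe, A. Shpilka, and A. Wigderson. Reed–Muller codes for random erasures and errors. *IEEE Transactions on Information Theory*, 61, 2015.

M. Ajtai. Generating hard instances of lattice problems. In *STOC*, 1996.

N. Alon, O. Goldreich, and Y. Mansour. Almost $k$-wise independence versus $k$-wise independence. *Information Processing Letters*, 88, 2003.

J. Bailie, R. Gong, and X.-L. Meng. Can swapping be differentially private? A refreshment stirred, not shaken. Working paper, 2023. See also arXiv:2501.08449.

B. Barak, K. Chaudhuri, C. Dwork, S. Kale, F. McSherry, and K. Talwar. Privacy, accuracy, and consistency too. In *PODS*, 2007.

J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Covariance's loss is privacy's gain. arXiv:2107.05824, 2021.

T. Dalenius and S. P. Reiss. Data-swapping: A technique for disclosure control. *Journal of Statistical Planning and Inference*, 6, 1982.

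W. de Launey and D. A. Levin. A Fourier-analytic approach to counting partial Hadamard matrices. *Cryptography and Communications*, 2, 2010.

P. Diaconis and B. Sturmfels. Algebraic algorithms for sampling from conditional distributions. *Annals of Statistics*, 26, 1998.

C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In *FOCS*, 2015.

S. Fienberg and J. McIntyre. Data swapping: Variations on a theme by Dalenius and Reiss. In *Privacy in Statistical Databases*, 2004.

S. Glock, D. Kühn, A. Lo, and D. Osthus. The existence of designs via iterative absorption. *Memoirs of the AMS*, 284, 2023.

R. Gong and X.-L. Meng. Congenial differential privacy under mandated disclosure. In *FODS*, 2020.

R. Irving and M. Jerrum. Three-dimensional statistical data security problems. *SIAM Journal on Computing*, 23, 1994.

S. Kasiviswanathan, M. Rudelson, A. Smith, and J. Ullman. The price of privately releasing contingency tables and the spectra of random matrices with correlated rows. In *STOC*, 2010.

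V. Koltchinskii and S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *International Mathematics Research Notices*, 2015.

G. Kuperberg, S. Lovett, and R. Peled. Probabilistic existence of regular combinatorial structures. *Geometric and Functional Analysis*, 27, 2017.

D. Micciancio and O. Regev. Worst-case to average-case reductions based on Gaussian measures. *SIAM Journal on Computing*, 37, 2007.

R. O'Donnell and Y. Zhao. On closeness to $k$-wise uniformity. In *RANDOM*, 2018.

S. P. Reiss. Practical data-swapping: The first steps. *ACM Transactions on Database Systems*, 9, 1984.

S. P. Reiss, M. J. Post, and T. Dalenius. Non-reversible privacy transformations. In *PODS*, 1982.

M. Rudelson. Row products of random matrices. *Advances in Mathematics*, 231, 2012.

A. Takemura and H. Hara. Conditions for swappability of records in a microdata set when some marginals are fixed. arXiv:math/0603603, 2006.

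J. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

J. Tropp. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*, 12, 2012.

J. Ullman and S. Vadhan. PCPs and the hardness of generating private synthetic data. In *TCC*, 2011.

## A Proof of Theorem 4.3

Matrix norms are operator norms. We first show that the algorithm is exact whenever it does not abort.

**Lemma A.1.** *Suppose all margins on the first $b-1$ columns are correct. Then every call to Finish in column $b$ has $\tau\in\mathbb Z$ and $\tau\equiv q\pmod2$. If $|\tau|\le q$, the call does not abort and it sets $\rho_S=0$. If column $b$ is completed, all its residuals vanish.*

Here a call with $q=0$ counts as an abort.

*Proof.* Every flip set of a steered twin or box cluster contains $b$. Such a cluster therefore affects $S$ only if $S$ meets each of its flip sets in an odd number of points. This has two consequences.

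(i) A steered twin or box cluster of $J$ affects only cells meeting $J$, because its first flip set lies in $J$.

(ii) If a steered box cluster of $(J,r,a)$ affects a cell $S$ disjoint from $J^+$, then $S$ meets each of the disjoint sets $A_1,\dots,A_r$. So either $|S|>r$, or $S$ belongs to the cluster's box.

A nonempty cell $S$ lies in exactly one $\mathcal C_{J,r}$ with $b\in J^+$: the interval $J$ is the shortest one containing both $\max S$ and $b$. Thus every cell is finished exactly once. By (i) and (ii), no cluster assigned after that call affects it. A proper subset of $S$ is empty, or belongs to a longer interval, or belongs to $J$ with a smaller $r$. In each case it is finished before $S$.

Now use induction on the calls. At the call for $S$, temporarily set $u_1=\dots=u_q=1$ and give arbitrary signs to all other unassigned clusters. The resulting dataset has the correct margin on every proper subset of $S\cup\{b\}$. On $S\cup\{b\}$ itself, its error is $2^{|S|}(\tau-q)$. By Lemma 4.2, $\tau-q$ is an even integer.

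If also $|\tau|\le q$, then Finish draws without replacement from $(q+\tau)/2$ plus signs and $(q-\tau)/2$ minus signs, so $\sum_ku_k=\tau$. Otherwise it aborts at its first rounding. □

The *size* of an operation is $N=N_J$ for the twins of $J$, $N=N_{J,a}$ for a box, and $N=n$ for the plain records. At most $|J|d^{t-2}$ cells meet $J$. So an operation of size $N$ always treats at most $N/L$ cells.

Let $\kappa_0=t^{-t}/4$. Call column $b$ *regular* if the following hold.

* **(R1)** For each operation of size $N$, its submatrix $V$ of $\Psi$ satisfies $\kappa_0NI\preceq V^\top V\preceq4^tNI$.
* **(R2)** For each stage $(J,r,a)$ with $b\in J^+$, the submatrix of $\Psi$ on that stage and the cells meeting $J$ has squared norm at most $4^tN_J$.
* **(R3)** The whole matrix $\Psi$, and the matrix $(\chi_S(X_i))$ indexed by records and cells, have squared norm at most $4^tn$.

Regularity is determined by the design and by the first $b-1$ columns of $X$ and of the seeds. We call this information the *past*. It is independent of column $b$ of $X$.

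The *innovations* $\xi$ of column $b$ are $X_{1b},\dots,X_{nb}$, followed by the errors $\operatorname{Round}(\beta)-\beta$ in the order they occur. A fair sign counts as $\operatorname{Round}(0)$. After an abort, set the remaining innovations to zero. Given everything before it, each innovation is centred and lies in an interval of length two. Hoeffding's lemma gives
$$E[e^{\theta\xi_k}\mid\text{past},\xi_1,\dots,\xi_{k-1}]\le e^{\theta^2/2}\qquad(\theta\in\mathbb R).\tag{A.1}$$

**Lemma A.2.** *In a regular column, an operation of size $N$ on the cells $\mathcal C$ assigns the signs*
$$y=W\rho_{\mathcal C}+W'\xi',$$
*where $\xi'$ lists its own innovations. The matrices $W$ and $W'$ depend only on the past. They satisfy $\|W\|\le C/\sqrt N$ and $\|W'\|\le\sqrt2$, and each row of $W$ has norm at most $C/\sqrt{NL}$. The operation aborts only if an entry of $W\rho_{\mathcal C}$ lies outside $[-1,1]$. The new residual on $\mathcal C$ is $-V^\top\xi'$ for Shrink and zero for Finish.*

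*Proof.* For Shrink, take $W=V(V^\top V)^{-1}$ and $W'=I$. Rows of $V$ have norm at most $2^t\sqrt{N/L}$, so (R1) gives the bounds.

For Finish, (R1) gives $q\ge\kappa N$. The numbers being rounded satisfy $\beta_1=\tau/q$ and $\beta_{k+1}=\beta_k-\xi'_k/(q-k)$, and the last rounding has no error. Hence
$$u=\frac\tau q\mathbf 1+\sum_{k<q}\xi'_k\Big(e_k-\frac1{q-k}\sum_{j>k}e_j\Big).$$
The vectors in parentheses are orthogonal, have squared norm at most two, and have entries summing to zero. The clusters that do not affect the cell add an identity block to $W'$. The claims follow from Lemma A.1 and $N\ge L$. □

By Lemma A.2, every residual or vector of signs in a regular column has the form $A\xi$, where $A$ depends only on the past. These linear expressions remain defined after an abort, and they agree with the algorithm until then. Call $\|A\|$ the *spread* of the vector. Spread obeys the triangle inequality. By (A.1), a scalar of spread $\sigma$ lies outside $[-1,1]$ with probability at most $2e^{-1/(2\sigma^2)}$.

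**Lemma A.3.** *In a regular column, the residual entering an operation of size $N$ has spread at most $C\ell\sqrt N$. The signs of any one stage have spread at most $C\ell$. The signs of all the clusters together have spread at most $C\ell^2$.*

*Proof.* The initial residual is $\sum_iX_{ib}\chi_S(X_i)$. By (R3), its spread is at most $C\sqrt n$, and this remains so after Step 1. By Lemma A.2, the signs of the plain records have spread at most $C$. After Step 2 the residual therefore has spread at most $C\sqrt n\le C\ell\sqrt{N_{[d]}}$.

Consider an interval $J\ni b$. After its twins are used, the residual on the cells meeting $J$ is $-V^\top\xi'$. Its spread is at most $C\sqrt{N_J}$, *whatever the incoming spread was*.

Suppose $b\in J^+$. Let $k_r\sqrt{N_J}$ be the spread on these cells just before $r$ is processed, and $k_t\sqrt{N_J}$ the spread at the end. Thus $k_1\le C$. At scale $d$ there is at most one box, of size $N_J$, and its signs have spread at most $C(k_r+1)$.

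At a scale $a<d$, the incoming residual on $\mathcal C_{J,r}$ consists of one block $-V^\top\xi'$ for each box of scale $2a$. These blocks use disjoint innovations. The whole vector therefore has spread at most $C\sqrt{N_{J,2a}}\le C\sqrt{N_{J,a}}$. The maps of Lemma A.2 act box by box, so all the signs at scale $a$ together have spread at most $C$.

By (R2), a stage changes the residual by a vector whose spread is at most $C\sqrt{N_J}$ times that of its signs. Summing over the scales gives
$$k_{r+1}\le C(k_r+\ell).$$
Since $t$ is fixed, every $k_r$ is at most $C\ell$.

The next interval has half the value of $N_J$, so its incoming residual also obeys the stated bound. Constants do not accumulate over the intervals, because the twins reset the residual each time. Lemma A.2 now bounds the spread of the twins' signs by $C\ell$.

Finally, the spreads of the stages of one $J$ sum to at most $C\ell$. There are $\ell$ intervals containing $b$, and the unsteered signs together have spread at most one. □

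The next lemma controls the feedback between columns. It uses the following consequence of Tropp [2011, Theorem 2.3]. If the scalars $\xi_k$ satisfy (A.1), and the $H_k$ are predictable symmetric $D\times D$ matrices with $\sum_kH_k^2\preceq vI$ always, then
$$\Pr\Big(\Big\|\sum_k\xi_kH_k\Big\|\ge u\Big)\le2De^{-u^2/(2v)}.\tag{A.2}$$

**Lemma A.4.** *Fix $D$ distinct subsets of $[d]$ and weights $0\le\omega_g(S)\le2^{t-1}$ for at most $N$ sign vectors $w_g$. Suppose these vectors are revealed one column at a time, up to a stopping time, and that each column has spread at most $K$. Define*
$$G_j(S,S')=1\{S\triangle S'\subset[j]\}\sum_g\omega_g(S)\omega_g(S')\chi_{S\triangle S'}(w_g).$$
*The probability that $\|G_j-G_0\|>\kappa_0N$ for some completed column $j$ is at most $2D\exp(-\kappa N/(K^2D))$.*

*Proof.* Let $B_j(S,S')=1$ if $S\ne S'$ and $\max(S\triangle S')=j$, and let it be zero otherwise. For fixed $j$, let $\Lambda_g$ be the diagonal matrix with entries $\omega_g(S)\chi_{S\cap[j-1]}(w_g)$. Then
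$$G_j-G_{j-1}=\sum_gw_g(j)M_g,\qquad M_g=\Lambda_gB_j\Lambda_g.$$
Since $\Lambda_g^2\preceq4^tI$, we have $M_g^2\preceq4^t\Lambda_gB_j^2\Lambda_g$.

If $B_j^2(S,S')\ne0$, some set differs from both $S$ and $S'$ at $j$ and agrees with both above $j$. Then $S\triangle S'\subset[j-1]$. Writing $\circ$ for the entrywise product, we obtain
$$\sum_g\Lambda_gB_j^2\Lambda_g=B_j^2\circ G_{j-1}\preceq\|G_{j-1}\|\operatorname{diag}(B_j^2).$$
The inequality is the Schur product theorem applied to $B_j^2$ and $\|G_{j-1}\|I-G_{j-1}$. Every pair of distinct sets occurs in exactly one $B_j$, so
$$\sum_j\operatorname{diag}(B_j^2)=(D-1)I.$$

Write column $j$ as $A\xi$ with $\|A\|\le K$. The increment becomes $\sum_k\xi_kH_k$, where $H_k=\sum_gA_{gk}M_g$. Since $K^2I-AA^\top$ is positive semidefinite,
$$\sum_kH_k^2=\sum_{g,h}(AA^\top)_{gh}M_gM_h\preceq K^2\sum_gM_g^2.$$

Stop the martingale after an aborted column, or after the first column with $\|G_j-G_0\|>\kappa_0N$. The matrix $G_0$ is diagonal with norm at most $4^{t-1}N$, so $\|G_{j-1}\|\le4^tN$ in every column that is used. The sum of all the $H_k^2$ is therefore at most $CK^2ND\,I$. Apply (A.2). □

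*Proof of Theorem 4.3.* The algorithm performs polynomially many rational linear solves and reads only $\boldsymbol c_t(X)$. This gives the running time and the budget. Exactness is Lemma A.1, by induction on $b$. It remains to bound the probability of an abort. The hypothesis on $n$ gives $L\ge C\ell^3$, with $C$ as large as we wish.

*The design.* Each twin of $J$ is steered and affects a given cell meeting $J$ with probability $1/4$. Each box cluster affects a given member of its box with probability at least $r^{-r}$. Both probabilities are at least $4\kappa_0$. There are $d^{O(t)}$ pairs of an operation and a cell. By Chernoff's bound, every diagonal entry of every $V^\top V$ is at least $2\kappa_0N$, except with probability $d^{O(t)}e^{-\kappa L}$. These entries depend only on the flip sets. Fix a design with this property.

*Regularity.* Run the algorithm until it aborts or reaches an irregular column. Each Gram matrix in (R1)–(R3) for column $b$ is a matrix $G_{b-1}$ of Lemma A.4. The weights are $2^{r_g}m_g(S\cup\{b\})$ for clusters, and one for the records of $X$.

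For (R1) and (R2), we have $N/D\ge L$, and Lemma A.3 allows $K=C\ell$. For (R3), we have $N=n$ and $D\le d^{t-1}$, so $N/D\ge L\ell^2$, and we may take $K=C\ell^2$. In each case the exponent in Lemma A.4 is at least $\kappa L/\ell^2$.

Thus, outside an event of probability $d^{O(t)}e^{-\kappa L/\ell^2}$, all these matrices are within $\kappa_0N$ of their diagonals. Every column that is reached is then regular.

*Aborts.* In a regular column, Lemmas A.2 and A.3 show that each entry of $W\rho_{\mathcal C}$ has spread at most $C\ell/\sqrt L$. There are at most $nd$ such entries in all. So an abort occurs in a regular column with probability at most $2nd\,e^{-\kappa L/\ell^2}$.

Since $n\le C\ell^2Ld^{t-1}$ and $L/\ell^2\ge C\ell$, the prefactors are absorbed by decreasing $\kappa$. Finally, $L/\ell^2\ge\kappa n/(d^{t-1}\ell^4)$. □

## B Proof of Theorem 5.2

**Lemma B.1.** *There is $\kappa_1=\kappa_1(t,\alpha)>0$ with the following property. Suppose a box has $D$ members and $N\ge16D/\kappa_1^2$ clusters, and restrict each $\psi_g$ to the box. With probability at least $1-e^{-\kappa_1^2N/2}$, the set $\{\sum_gy_g\psi_g:y\in[-1,1]^N\}$ contains the Euclidean ball of radius $\kappa_1N$ about zero.*

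*Proof.* For a member $S$ of a box of degree $s$, we have $\psi_g(S)\ne0$ exactly when $S$ has one element in each $A_i$. This has probability at least $p=(\alpha/t)^t$. Given the $A_i$, the entries of $w$ on their union are independent fair signs.

Let $v$ be a unit vector. Orthogonality of the characters gives $E\langle\psi_g,v\rangle^2\ge p$. Bonami's inequality states that $Ef^4\le9^t(Ef^2)^2$ for polynomials $f$ of degree at most $t$ in independent fair signs. It gives $E\langle\psi_g,v\rangle^4\le9^t$. By the Paley–Zygmund inequality, the function $f_v(\psi)=\min(|\langle\psi,v\rangle|,1)$ has mean at least $2\kappa_1$, for a suitable $\kappa_1$.

Symmetrization and contraction, with independent fair signs $\sigma_g$, give
$$E\sup_{\|v\|=1}\Big(Ef_v-\frac1N\sum_gf_v(\psi_g)\Big)\le\frac2NE\Big\|\sum_g\sigma_g\psi_g\Big\|_2\le2\sqrt{D/N}\le\frac{\kappa_1}2.$$
By the bounded differences inequality, the supremum exceeds $\kappa_1$ with probability at most $e^{-\kappa_1^2N/2}$. Otherwise $\sum_g|\langle\psi_g,v\rangle|\ge\kappa_1N$ for every unit $v$. The left side is the support function of the set in the statement. □

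Let $N^{(r)}$ be the total number of clusters of degree $r$.

**Lemma B.2.** *Let $r<s\le t$ and suppose $N^{(r)}\ge d^r\ell$. With probability at least $1-1/(3t^2d)$, every choice of the degree-$r$ switches changes the residual on the $s$-sets by a vector of norm at most $CN^{(r)}d^{(s-r)/2}$. The constant does not depend on $C_0,\dots,C_t$.*

*Proof.* Restrict $\psi_g$ to the $s$-sets, and let $A=A_1\cup\dots\cup A_r$. Given the $A_i$, the product $\psi_g(S)\psi_g(S')$ has mean zero unless $S\cap A=S'\cap A$ and this set has at least $r$ elements. So each row of $E\psi_g\psi_g^\top$ has at most $Cd^{s-r}$ nonzero entries, each at most one in absolute value. Hence $\|E\psi_g\psi_g^\top\|\le Cd^{s-r}$.

The matrix Chernoff bound [Tropp, 2012] concerns independent positive semidefinite $D\times D$ matrices of norm at most $B$. It says that their sum $\Sigma$ satisfies $\Pr(\|\Sigma\|\ge u)\le D2^{-u/B}$ whenever $u\ge2e\|E\Sigma\|$. Apply it to $\Sigma=\sum_g\psi_g\psi_g^\top$, with $D\le B=d^s$ and $u=CN^{(r)}d^{s-r}\ge Cd^s\ell$. Then use $\|\sum_gy_g\psi_g\|_2^2\le N^{(r)}\|\Sigma\|$. □

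*Proof of Theorem 5.2.* The hypothesis implies $n\ge d^t\ell$. Hence $M'd^{s/2}\ge d^s\ell$ for all $s\le t$. Take $C_0$ to be a large integer, and $C_s\ge2C_0$. There are at most $(d/a)^s$ boxes at scale $a$, so
$$d^s\ell\le N^{(s)}\le5C_sM'd^{s/2}.$$
The clusters therefore use at most $n_*$ records once the constant in $n_*$ is large enough. We need three events, none of which involves $X$.

*First,* Lemma B.1 holds for every box. Each box has at least $C_0(D+\ell)$ clusters, so this fails with probability at most $1/(3d)$ when $C_0$ is large.

*Second,* Lemma B.2 holds for all $r<s$. This fails with probability at most $1/(3d)$.

*Third,* with all switches counted as zero, the total contribution to each $c_S$ is within $C\sqrt{n\ell}$ of $n\mu_S$. Indeed, if some $|S\cap A_i|$ is odd then $S$ meets $R$, and $\chi_S(w)$ has conditional mean zero. Thus $Eh_g(S)=\mu_S$. The total is a sum of at most $n$ independent bounded terms with mean $n\mu_S$. By Hoeffding's inequality, this event fails with probability at most $1/(3d)$.

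Assume all three events, and let $X$ satisfy the tolerance. A switch of degree $s$ affects no smaller set, and among the $s$-sets it affects only members of its own box. We show by induction on $s$ that the algorithm zeroes the residual on the $s$-sets in $\mathcal S$.

When degree $s$ begins, this residual has norm at most
$$C\Big(1+\sum_{1\le r<s}C_r\Big)M'd^{s/2}.$$
Choose $C_1,C_2,\dots$ in turn so that this is at most $\kappa_1C_sM'd^{s/2}$. By Lemma B.1, the polytope at scale $d$ is nonempty.

Suppose the polytope of a box at scale $a$ is nonempty. A vertex has at most $|\mathcal C|\le a^s$ fractional coordinates. Rounding one of them at random without bias increases $\|\rho_{\mathcal C}/2^{s-1}\|_2^2$ by at most $a^s$ in expectation. The better sign does at least as well. So the box is left with
$$\|\rho_{\mathcal C}/2^{s-1}\|_2\le a^s.$$
If $C_0\ge2^t/\kappa_1$, this is at most $\kappa_1C_0(a/2)^s$. By Lemma B.1, the polytopes of its sub-boxes at scale $a/2$ are nonempty too.

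At scale one, a box has a single member $S$; suppose $S\in\mathcal S$. Let $q$ of its clusters have $\psi_g(S)\ne0$. All proper subsets of $S$ lie in $\mathcal S$ and already have their correct final margins. As in Lemma A.1, Lemma 4.2 shows that $\rho_S/2^{s-1}$ is an integer congruent to $q$ modulo two.

At a vertex, at least $q-1$ of these $q$ switches equal $\pm1$. The remaining one is then an odd integer in $[-1,1]$, so it equals $\pm1$ as well. No rounding error arises, and $\rho_S=0$. Later switches do not affect $S$. This completes the induction.

The algorithm solves polynomially many linear programs with integer data of polynomial size, so it runs in polynomial time. □
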